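\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bt}{\mathbf t}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bang-bang structure and differential stability of a class of linear-quadratic control problems under almost every white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} A time-invariant linear system with white noise in the state equation, a convex quadratic cost of the state, and a compact convex control set $U\subset\R^m$ is considered. The problem is solved separately for each noise path. We assume that the running cost detects every control direction and that the noise can causally imitate the control. The latter holds if the range of the noise matrix contains that of the control matrix. For every initial state and almost every path, the optimal control is shown to be unique and bang-bang. If $U$ is a polytope, it has finitely many switchings, and the optimal value function is of class $C^2$ near the given parameter, with an explicit Hessian. In that case we also find the exact law of the noise shifted by the optimal control: it is equivalent to the Wiener measure, with a determinantal density. The equivalence holds for every $U$ when all control directions have the same order.
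\end{quote}

\section{Introduction}

One of the earliest theorems of optimal control concerns the time-optimal problem for a linear system. If the control set is a polytope in general position, then the optimal control moves among its vertices and switches finitely many times \cite[Chapter~III]{PBGM}. Fuller \cite{Fuller} discovered that this fails for a quadratic cost. The minimizer of $\int x^2dt$ subject to $\ddot x=u$, $|u|\le1$, switches infinitely often in finite time and then follows a singular arc. Such chattering survives smooth perturbations \cite{Kupka,ZB}. With two inputs, the control can rotate infinitely often along a circle \cite{ZB}, or visit the vertices of a triangle in a chaotic order \cite{ZLH}. Known positive results limit the accumulation of switchings for generic single-input systems \cite{BS}, or remove it by penalizing the variation of the control \cite{CGPT}.

\medskip
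These phenomena are a basic obstacle in the study of differential stability. For convex problems, first-order information on the optimal value function is available without any knowledge of the switching structure. In particular, building on work on convex programs such as \cite{AnYen}, An, Yao and Yen \cite{AYY} computed its subdifferential with respect to the initial state and to a noise $\theta\in L^p$ in the equation $\dot x=Ax+Bu+C\theta$. The classical second-order theory of bang-bang controls \cite{ASZ,Felgenhauer,KM}, on the other hand, \emph{assumes} finitely many regular switchings. A small bounded noise does not in general enforce this assumption, since a singular control can simply cancel it.

\medskip
Our purpose is to show that a white noise does enforce it. We take the state equation of \cite{AYY} with constant matrices, a convex quadratic cost of the state, and a constraint $u(t)\in U$, where $U\subset\R^m$ is compact and convex. Two assumptions are made. The first says that the noise can causally imitate the control. It follows from the inclusion $\ker C^T\subset\ker B^T$, which is part of the regularity condition in \cite{AYY}. The second says that the running cost detects every control direction. For every initial state we prove the following.
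\begin{itemize}
\item For almost every noise path, the optimal control is unique and takes values in the exposed points of $U$. If $U$ is a polytope, it has finitely many switchings, all regular. If $m\ge2$ and $U$ is a strictly convex body, it is continuous before the terminal time (Theorem~\ref{T1}).
\item If $U$ is a polytope, the value function is $C^2$, jointly in the initial state and the path, near almost every path. Its Hessian is given by a finite-dimensional minimization (Theorem~\ref{T2}).
\item If $U$ is a polytope, or if all control directions have the same order, the law of the optimally controlled noise is equivalent to the Wiener measure. For polytopes the density is computed exactly (Theorem~\ref{T3}).
\end{itemize}
The number of inputs and the orders of the singular arcs of the noiseless problem are arbitrary. The noise may be arbitrarily weak. The cost is not perturbed, and no general position of $U$ is needed. For one input, one output and no terminal cost, the first assumption is also necessary (Example~\ref{E3}). Nonquadratic costs and time-varying matrices are not treated.

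\medskip
Pathwise control problems go back at least to Davis and Burstein \cite{DB}. The closest antecedents of Theorem~\ref{T3} are the anticipating Girsanov theorem of Ramer and Kusuoka \cite{Ramer,Kusuoka} and its applications to stochastic boundary value problems \cite{NP,CP}. They require a differentiable shift of the Wiener space, and a step function with path-dependent jump times is not one. We therefore smooth the maximum condition and prove a formula of their type by shooting. When the smoothing is removed, probability mass could escape to singular or chattering trajectories. The main new step, Lemma~\ref{L5}, excludes this. It bounds the $j$th term of a Fredholm expansion by $c^{j+1}/\Gamma(1+j/2)$, uniformly in the smoothing. We also use three classical devices: the Gelfand--Yaglom evaluation of a determinant \cite{GY}, Gaussian enlargement of filtrations \cite{JY}, and arguments of Rice and Bulinskaya type \cite{AW}. The passage from regular switchings to a smooth value function follows the switching-time method of \cite{ASZ,Felgenhauer,KM}.

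\medskip
Section 2 states the problem and collects some tools. Section 3 contains the results and their proofs. Four examples are given in Section 4.

\section{Preliminaries}

Let there be given
\par - matrices $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{n\times k}$;
\par - symmetric positive semidefinite matrices $Q,G\in\R^{n\times n}$;
\par - a nonempty compact convex set $U\subset\R^m$, with support function $h(z)=\max_{v\in U}\ip zv$.

\smallskip\noindent
Denote by $\Omega$ the space of continuous paths $\omega:[0,1]\to\R^k$ with $\omega(0)=0$, equipped with the maximum norm. Let $\gamma$ be the Wiener measure on $\Omega$, and $\E$ the corresponding expectation. For $w=(\alpha,\omega)\in W:=\R^n\times\Omega$, consider the problem of minimizing
\begin{equation}\label{cost}
J(x)=\tfrac12\ip{Gx(1)}{x(1)}+\tfrac12\int_0^1\ip{Qx(t)}{x(t)}\,dt
\end{equation}
over measurable controls $u$, subject to
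\begin{gather}
x(t)=\alpha+\int_0^t\big(Ax(s)+Bu(s)\big)ds+C\omega(t),\label{state}\\
u(t)\in U\quad\text{a.e. }t\in[0,1].\label{constr}
\end{gather}
The optimal value is denoted by $V(w)$. For $\omega=\int_0^{\cdot}\theta$, \eqref{state} is the state equation of \cite{AYY}. The control may depend on the whole path $\omega$.

Optimal controls exist by weak compactness. To a trajectory $x$ we attach the adjoint arc $y$ and the \emph{switching function} $\ph$, given by
\begin{equation}\label{adj}
\dot y+A^Ty=Qx,\qquad y(1)=-Gx(1),\qquad \ph=B^Ty.
\end{equation}
The gradient of the cost with respect to $u$ is $-\ph$. By convexity, an admissible control is optimal if and only if
\begin{equation}\label{max}
\ip{\ph(t)}{u(t)}=h(\ph(t))\quad\text{a.e.}
\end{equation}
Since $J$ is strictly convex in $(G^{1/2}x(1),Q^{1/2}x)$, all optimal controls have the same adjoint arc $\bar y$ and the same switching function $\bar\ph\in C^1([0,1],\R^m)$.

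\medskip
The following two assumptions are in force throughout Sections 2 and 3.
\begin{description}
\item[(A1)] There exist $D\in\R^{k\times m}$ and $D_1\in C^1([0,1],\R^{k\times m})$ such that
$$(Q+G)\Big[e^{At}B-e^{At}CD-\int_0^te^{A(t-s)}CD_1(s)\,ds\Big]=0\quad\text{for all }t\in[0,1].$$
\item[(A2)] For every $v\in\R^m\setminus\{0\}$ there is an integer $q\ge1$ with $QA^{q-1}Bv\ne0$.
\end{description}
If $\ker C^T\subset\ker B^T$, then $B=CD$ for some $D$, and (A1) holds with $D_1=0$. The least $q$ in (A2) is called the \emph{order} $q(v)$ of the direction $v$. A third condition is used only where it is mentioned.
\begin{description}
\item[(A3)] The order $q(v)$ is the same for all $v\ne0$.
\end{description}
It is automatic if $m=1$ or if $Q$ is positive definite.

\medskip
Fix $\alpha$. For $\xi\in\Omega$, let $x[\xi]$, $y[\xi]$, $\ph[\xi]$ be given by \eqref{state} and \eqref{adj} with $u=0$ and $\omega=\xi$. Put $\eta(\xi)=y[\xi](0)$. Define
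$$(\cD u)(t)=Du(t)+\int_0^tD_1(t-s)u(s)\,ds,$$
and call $\xi=\omega+\int_0^\cdot\cD u$ the \emph{controlled noise}. By (A1), the solution of \eqref{state} satisfies $Qx=Qx[\xi]$ and $Gx=Gx[\xi]$, so its switching function is $\ph[\xi]$. If $B=CD$ and $D_1=0$, then even $x=x[\xi]$. Set
$$\Pi(t,s)=e^{A^T(1-t)}Ge^{A(1-s)}+\int_{\max\{t,s\}}^1e^{A^T(r-t)}Qe^{A(r-s)}dr,\qquad K(t,s)=B^T\Pi(t,s)B.$$
The operator $\cK$ on $L^2([0,1],\R^m)$ with the continuous kernel $K$ is positive semidefinite, hence of trace class. Variation of constants gives
\begin{equation}\label{rep}
y[\xi](t)=-\Pi(t,0)\alpha-\int_0^1\Pi(t,s)C\,d\xi(s),\qquad
\ph\Big[\omega+\int_0^\cdot\cD u\Big]=\ph[\omega]-\cK u.
\end{equation}
Integrals of functions of bounded variation against $d\xi$ are Riemann--Stieltjes integrals.

\medskip
We now recall some standard facts. For $j\ge0$ let
$$S_j=\{\bt=(t_1,\dots,t_j)\mid 0<t_1<\dots<t_j<1\},$$
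where $S_0$ is a point of mass one. Put $t_0=0$, $t_{j+1}=1$ and $\delta_i=t_i-t_{i-1}$. Let $K_\bt$ be the block matrix $(K(t_i,t_l))_{i,l=1}^j$. For $m\times m$ matrices $H_1,\dots,H_j$, let $P_\bt(H_1,\dots,H_j)$ be the coefficient of $\lambda_1\cdots\lambda_j$ in the polynomial $\det(I+{\rm diag}(\lambda_iH_i)K_\bt)$. It is multilinear in the $H_i$. If the $H_i$ are positive semidefinite, the coefficients of this polynomial are sums of principal minors of a positive semidefinite matrix. Hence
\begin{equation}\label{coef}
0\le\lambda_1\cdots\lambda_j\,P_\bt(H_1,\dots,H_j)\le\det\big(I+{\rm diag}(\lambda_iH_i)K_\bt\big)\quad\text{for all }\lambda_i>0.
\end{equation}
For a continuous positive semidefinite matrix function $H$, Fredholm's expansion \cite[Chapter~3]{Simon} reads
\begin{equation}\label{fred}
\det(I+H\cK)=\sum_{j\ge0}\int_{S_j}P_\bt\big(H(t_1),\dots,H(t_j)\big)\,d\bt\ \ge1.
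\end{equation}
We also use Hadamard's theorem in the following form: a $C^1$ map of a Euclidean space which differs from the identity by a bounded map, and has a nonvanishing Jacobian, is a diffeomorphism.

The distributional Hessian $\nabla^2h$ is a positive semidefinite matrix-valued measure. Let $\fm$ be its trace. As $h$ is Lipschitz, a ball of radius $r$ has $\fm$-measure at most $cr^{m-1}$. So $\fm$ vanishes on affine subspaces of codimension two. By the coarea formula and De Giorgi's theorem \cite[Theorems~3.40 and 3.59]{AFP}, applied to the functions $\partial_ih$, it also vanishes on every Borel set that meets each $C^1$ hypersurface in an $\mathcal H^{m-1}$-null set.

Finally, for $0<\ep\le1$, let $h_\ep$ be the convolution of $h$ with the Gaussian density of covariance $\ep^2I$. It is smooth and convex, its Hessian is bounded, $\nabla h_\ep(z)\in U$, and $h\le h_\ep\le h+c\ep$. The bound $cr^{m-1}$ holds for ${\rm tr}\,\nabla^2h_\ep\,dz$ uniformly in $\ep$. Moreover, $\nabla h_\ep\to\nabla h$ wherever $h$ is differentiable.

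Below, $c$ denotes positive constants that may change from line to line. In Lemmas~\ref{L2}--\ref{L5} they do not depend on $j$, $\bt$ or $\ep$.

\section{The main results}

An affine functional $\xi\mapsto{\rm const}+\int_0^1\ip f{d\xi}$ is said to have the \emph{kernel} $f$. Under $\gamma$ it is Gaussian with variance $\|f\|_2^2$. By \eqref{rep}, the kernel of $\ip v{\ph(t)}$ is the continuous function
\begin{equation}\label{kernel}
f_{t,v}(s)=-C^T\Pi(s,t)Bv=-C^T\Pi(s,0)e^{-At}Bv+\mathbf 1_{\{s<t\}}N(t-s)^Tv,
\end{equation}
where
$$N(\tau)=\int_0^\tau B^Te^{-A^T(\tau-r)}Qe^{Ar}C\,dr.$$
Let $R(\tau)$ be the same integral with $B$ in place of $C$. By (A1), $R=ND+N*D_1$ on $[0,1]$.

Our kernels are piecewise restrictions of entire functions. The \emph{break} of a kernel at $t\in(0,1)$ is its left branch minus its right branch, regarded as an entire function of $\tau=t-s$. Thus $f_{t,v}$ has the break $N^Tv$ at $t$ and no other break. Since $N(0)=0$, the kernel of $\ip v{\dot\ph(t)}$ has the break $\dot N^Tv$ at $t$ and no other break.

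Six lemmas precede the theorems.

\begin{lemma}\label{L1}
Let $v\in\R^m\setminus\{0\}$.
\\{\rm(i)} The functions $N^Tv$ and $\dot N^Tv$ are linearly independent. Under {\rm(A3)}, $\dot N^Tv\ne N^Tv'$ for all $v'\in\R^m$.
\\{\rm(ii)} There is an integer $l=l(v)\ge0$ such that $\psi_v(t):=(1-t)^{-l}\ip v{\ph[\xi](t)}$ extends to an element of $C[0,1]$ that depends continuously on $(\alpha,\xi)$. The kernels of $\psi_v(0)$ and $\psi_v(1)$ are nonzero and have no breaks. Moreover, $\ip v{K(t,t)v}=O((1-t)^l)$.
\end{lemma}

\begin{proof}
Put $b=Bv$ and $q=q(v)$.

(i) Taylor expansion gives
\begin{equation}\label{order}
\ip v{R(\tau)v}=(-1)^{q-1}|Q^{1/2}A^{q-1}b|^2\frac{\tau^{2q-1}}{(2q-1)!}+O(\tau^{2q}).
\end{equation}
Hence $v^TR\not\equiv0$, and so $v^TN\not\equiv0$. Since $N(0)=0$, the functions $N^Tv$ and $\dot N^Tv$ have different finite orders of vanishing at $0$. They are therefore independent. If $v^T\dot N=v'^TN$, then $v^T\dot R=v'^TR$. Under (A3) the right-hand side is $O(\tau^{2q-1})$, which contradicts \eqref{order}.

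(ii) We have
$$\ip v{\ph(1-\tau)}=-\ip{Ge^{A\tau}b}{x(1)}-\int_0^\tau\ip{Qe^{Ar}b}{x(1-\tau+r)}\,dr.$$
If $GA^ib\ne0$ for some $i<q$, let $l$ be the least such $i$ and put $g=GA^lb$. Otherwise put $l=q$ and $g=GA^qb+QA^{q-1}b$. The displayed formula shows that $x\mapsto\psi_v$ is a bounded linear map between spaces of continuous functions, and that $\psi_v(1)=-\ip g{x(1)}/l!$.

In both cases $\ip g{A^ib}>0$ for $i=\min\{l,q-1\}$, so $g^Te^{At}B\not\equiv0$. As $g$ belongs to the range of $Q+G$, (A1) yields $g^Te^{At}C\not\equiv0$. Thus the kernel of $\psi_v(1)$ is nonzero and analytic. The kernel $f_{0,v}$ of $\psi_v(0)$ is analytic too. The second formula in \eqref{rep} gives
\begin{equation}\label{Dstar}
-K(s,t)v=(\cD^*f_{t,v})(s)=D^Tf_{t,v}(s)+\int_s^1D_1(r-s)^Tf_{t,v}(r)\,dr,
\end{equation}
and $\ip v{K(0,0)v}>0$ by (A2). So $f_{0,v}\ne0$. Finally, $\ip v{K(t,t)v}=O((1-t)^{2l})+O((1-t)^{2q-1})$, and $l\le q$.
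\end{proof}

For $\bt\in S_j$ put $\zeta_\bt(\xi)=(\ph[\xi](t_1),\dots,\ph[\xi](t_j))\in\R^{mj}$, and let $\Gamma_\bt$ be its covariance matrix under $\gamma$. By Lemma~\ref{L1}(i), the sum $\sum_if_{t_i,v_i}$ has a nonzero break unless all $v_i$ vanish. Hence $\Gamma_\bt$ is nonsingular. For $z\in\R^{mj}$ write $\hat z=\Gamma_\bt^{-1/2}(z-\E\zeta_\bt)$, and let $\gamma_{\bt,z}$ be the Gaussian conditional law of the path given $\zeta_\bt=z$. It depends on $z$ through a translation. For $j=0$ it is $\gamma$.

\begin{lemma}\label{L2}
Let $\bt\in S_j$. If $f$ is a linear combination of the kernels of the components of $\eta$ and $\zeta_\bt$, and $I$ is a subinterval of some $[t_{i-1},t_i]$, $1\le i\le j+1$, then
\begin{equation}\label{nik}
|I|\,\sup_I|f|^2\le c\int_I|f|^2.
\end{equation}
Moreover, there is $c_0>0$, independent of $j$ and $\bt$, such that the matrix $\Lambda={\rm diag}(c_0\delta_i^{1/2}I_m)_{i=1}^j$ satisfies
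\begin{equation}\label{cov}
K_\bt\Lambda^2K_\bt\le\Gamma_\bt.
\end{equation}
\end{lemma}

\begin{proof}
On each side of $t$, the pair $\big(\mathbf 1_{\{s>t\}}e^{A(s-t)},\Pi(s,t)\big)$ solves the system $X'=AX$, $Y'=-A^TY-QX$ in the variable $s$. Hence every component of $f$ satisfies on $I$ one fixed linear differential equation of order $2n$ with constant coefficients. After rescaling $I$ to $[0,1]$, the coefficients of this monic equation stay in a compact set. For Cauchy data of norm one, compactness bounds the maximum norm of the solution from above and its $L^2$ norm from below. This proves \eqref{nik}.

For $v=(v_1,\dots,v_j)$ let $f=\sum_lf_{t_l,v_l}$, so that $\|f\|_2^2=\ip{\Gamma_\bt v}v$. By \eqref{Dstar}, $|(K_\bt v)_i|\le c(|f(t_i)|+\|f\|_2)$. Applying \eqref{nik} on each $[t_{i-1},t_i]$ and summing, we get $\sum_i\delta_i|(K_\bt v)_i|^2\le c\|f\|_2^2$. This is \eqref{cov}.
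\end{proof}

Let $(\mathcal F_s)$ be the Brownian filtration, and let $(\mathcal F_s^\eta)$ be its initial enlargement by $\eta$. Solving \eqref{adj} forward from $y(0)=\eta$ shows that $\ph[\omega]$ is adapted to $(\mathcal F^\eta_s)$.

\begin{lemma}\label{L3}
Under $\gamma$, the path $\omega$ is an $(\mathcal F_s^\eta)$-Brownian motion plus an absolutely continuous adapted process. If $v$ is a continuous $(\mathcal F^\eta_s)$-adapted process with $|v|\le M$, and
$$Z(v)=\exp\Big(\int_0^1\ip v{d\omega}-\frac12\int_0^1|v|^2ds\Big),$$
then, with a constant $c$ depending on $M$,
\begin{equation}\label{Zbound}
\E\big[Z(v)^2\mid\zeta_\bt\big]\le c^{j+1}\exp\big(|\hat\zeta_\bt|^2/2\big)\qquad\text{for all }j\ge0,\ \bt\in S_j.
\end{equation}
\end{lemma}

\begin{proof}
Let $F(s)$ be the matrix whose rows are the kernels of the components of $\eta$ and $\zeta_\bt$. Put
$$Y_s=\int_s^1F\,d\omega,\qquad\Sigma_s=\int_s^1FF^Tdr,\qquad b_s=F(s)^T\Sigma_s^+Y_s,$$
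where $^+$ denotes the pseudoinverse. For $s\in(t_{i-1},t_i)$, inequality \eqref{nik} on $[s,t_i]$ gives
$$|F(s)^Ta|^2\le\lambda(s)^2\ip{\Sigma_sa}a\quad\text{for all }a,\qquad\lambda(s):=c\,(t_i-s)^{-1/2}.$$
It follows that $F(s)^T\Sigma_s^+\Sigma_s=F(s)^T$, and that the covariance $F(s)^T\Sigma_s^+F(s)$ of $b_s$ is at most $\lambda(s)^2I$. Also,
$$L:=\int_0^1\lambda(s)\,ds\le c\sum_{i=1}^{j+1}\delta_i^{1/2}\le c\sqrt{j+1}.$$

Let $\mathcal F'_s=\mathcal F_s\vee\sigma(\eta,\zeta_\bt)=\mathcal F_s\vee\sigma(Y_s)$. For $r>s$, Gaussian regression gives
$$\E[\omega(r)-\omega(s)\mid\mathcal F'_s]=\Big(\int_s^rF^T\Big)\Sigma_s^+Y_s,\qquad
\E[b_r\mid\mathcal F'_s]=F(r)^T\Sigma_s^+Y_s.$$
Hence $\beta=\omega-\int_0^\cdot b$ is a continuous $(\mathcal F'_s)$-martingale, and by L\'evy's theorem a Brownian motion. For $j=0$ this is the first assertion.

The integral $\int\ip v{d\omega}$ is a limit of Riemann sums, so it is the same in the filtrations $(\mathcal F^\eta_s)$ and $(\mathcal F'_s)$. Thus $Z(v)=Z'\exp\int\ip vb\,ds$, where $Z'$ is the terminal value of the stochastic exponential of $\int\ip v{d\beta}$. We have $\E[Z'^4\mid\mathcal F'_0]\le e^{6M^2}$.

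Write $b_s=\E[b_s\mid\zeta_\bt]+b_s'$. The first term has norm at most $\lambda(s)|\hat\zeta_\bt|$. The centered Gaussian process $b'$ is independent of $\zeta_\bt$, and the covariance of $b'_s$ is at most $\lambda(s)^2I$. Jensen's inequality for the probability measure $\lambda\,ds/L$ yields
$$\E\exp\Big(4M\int_0^1|b'_s|\,ds\Big)\le\sup_s\E\exp\big(4ML|b'_s|/\lambda(s)\big)\le2^ke^{8kM^2L^2}.$$
By the Cauchy--Schwarz inequality, $\E[Z(v)^2\mid\zeta_\bt]\le c\exp(cL^2+2ML|\hat\zeta_\bt|)$. Since $2ML|\hat\zeta_\bt|\le2M^2L^2+|\hat\zeta_\bt|^2/2$, we obtain \eqref{Zbound}.
\end{proof}

Next we solve the smoothed maximum condition and find the law of its solution. Put
$$\Theta_\ep(\omega)=\det\big(I+\nabla^2h_\ep(\ph[\omega])\cK\big),\qquad Z_\ep=Z\big(\cD\nabla h_\ep(\ph[\omega])\big).$$
By \eqref{Zbound} with $j=0$, the family $(Z_\ep)$ is bounded in $L^2(\gamma)$.

\begin{lemma}\label{L4}
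For every $\omega\in\Omega$, the system
\begin{equation}\label{smooth}
\xi_\ep=\omega+\int_0^\cdot\cD u_\ep,\qquad u_\ep=\nabla h_\ep(\ph[\xi_\ep])
\end{equation}
has a unique solution. The law of $\xi_\ep$ under $\gamma$ is $\Theta_\ep Z_\ep\,\gamma$. As $\ep\to0$, every weak limit point of $u_\ep$ in $L^2$ is an optimal control, and $\ph[\xi_\ep]\to\bar\ph$ in $C^1$.
\end{lemma}

\begin{proof}
\emph{Step 1} (shooting). For $a\in\R^n$ let $\ph^a[\xi]=B^Ty$, where $\dot y+A^Ty=Qx[\xi]$ and $y(0)=a$. This expression is nonanticipating in $\xi$, and $\ph^{\eta(\xi)}[\xi]=\ph[\xi]$. Put $v^a[\xi]=\cD\nabla h_\ep(\ph^a[\xi])$. The Volterra equation $\xi=\omega+\int_0^\cdot v^a[\xi]$ has a smooth Lipschitz nonlinearity. So it has a unique solution $\xi^a$, of class $C^1$ in $(a,\omega)$. With $u^a=\nabla h_\ep(\ph^a[\xi^a])$ we have
$$\ph^a[\xi^a]=\ph^0[\omega]+\mathcal Ma+\mathcal Ru^a,\qquad\eta(\xi^a)=\eta(\omega)-\mathcal Gu^a,$$
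where
$$(\mathcal Ma)(t)=B^Te^{-A^Tt}a,\qquad\mathcal Ru=R*u,\qquad\mathcal Gu=\int_0^1\Pi(0,s)Bu(s)\,ds.$$
Comparison with \eqref{rep} gives $\cK=\mathcal{MG}-\mathcal R$.

The solutions of \eqref{smooth} correspond to the zeros of $\Phi(a)=a-\eta(\xi^a)$. With $H=\nabla^2h_\ep(\ph^a[\xi^a])$, differentiation gives
$$\Phi'(a)=I+\mathcal G(I-H\mathcal R)^{-1}H\mathcal M.$$
The operator $H\mathcal R$ is of trace class, because $\mathcal R=\mathcal{MG}-\cK$. Being a Volterra operator, it has no nonzero eigenvalue, so $\det(I-H\mathcal R)=1$. Therefore
$$\det\Phi'(a)=\det(I-H\mathcal R+H\mathcal{MG})=\det(I+H\cK)=:\Theta^a(\xi^a)\ge1.$$
Since $\Phi(a)-a$ is bounded, $\Phi$ is a diffeomorphism. So \eqref{smooth} has exactly one solution, and it is continuous in $\omega$.

\emph{Step 2} (the law). By Girsanov's theorem, for fixed $a$ the law of $\xi^a$ is $Z^a\gamma$, where $Z^a=Z(v^a[\omega])$. As $v^a$ is Lipschitz in $a$, Kolmogorov's criterion provides a version of $Z^a$ that is continuous in $a$. For this version, $Z^{\eta+e}=Z(v^{\eta+e}[\omega])$ almost surely for each $e\in\R^n$. Indeed, this is clear when $\eta+e$ is replaced by a simple $\mathcal F_0^\eta$-measurable vector, and one passes to the limit.

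Let $F$ be bounded and continuous on $\Omega$, and let $\varrho$ be a probability density on $\R^n$. Substitute $e=\Phi(a)$, apply Girsanov's theorem, and then substitute $a=\eta+e$. This gives
\begin{align*}
\E\int F\big(\xi^{\Phi^{-1}(e)}\big)\varrho(e)\,de
&=\int\E\big[F(\xi^a)\,\Theta^a(\xi^a)\,\varrho(a-\eta(\xi^a))\big]\,da\\
&=\int\E\big[F\,\Theta^aZ^a\varrho(a-\eta)\big]\,da
=\int\E\big[F\,\Theta^{\eta+e}Z^{\eta+e}\big]\varrho(e)\,de.
\end{align*}
For fixed $\ep$, the factor $\Theta^{\eta+e}$ is bounded and continuous in $e$. The factor $Z^{\eta+e}$ is continuous in $e$, and bounded in $L^2$ by Lemma~\ref{L3}. Letting $\varrho$ concentrate at $0$, we get $\E F(\xi_\ep)=\E[F\Theta_\ep Z_\ep]$.

\emph{Step 3} (the limit). Let $u_\ep\rightharpoonup u$ along a sequence. Then $u$ is admissible, $\xi_\ep\to\xi=\omega+\int_0^\cdot\cD u$ uniformly, and $\ph[\xi_\ep]\to\ph[\xi]$ in $C^1$. Convexity gives $\ip{\nabla h_\ep(z)}z\ge h_\ep(z)-h_\ep(0)\ge h(z)-c\ep$. Hence $\int\ip{\ph[\xi]}u\,dt\ge\int h(\ph[\xi])\,dt$, which implies \eqref{max}. So $u$ is optimal and $\ph[\xi]=\bar\ph$.
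\end{proof}

The laws of $\xi_\ep$ are tight, because $\xi_\ep-\omega$ stays in a fixed compact set. The next lemma reduces the study of their limits to Gaussian computations.

\begin{lemma}\label{L5}
Let $\cN\subset\Omega$ be a Borel set such that, for every $j\ge0$, one has $\gamma_{\bt,z}(\cN)=0$ for $d\bt\otimes\fm^{\otimes j}$-almost all $(\bt,z)$. Then $\nu(\cN)=0$ for every weak limit point $\nu$ of the laws of $\xi_\ep$ as $\ep\to0$.
\end{lemma}

\begin{proof}
For $\bt\in S_j$ consider the following measure on $\R^{mj}$:
$$\mu_{\bt,\ep}(dz)=(\det\Gamma_\bt)^{-1/2}e^{-|\hat z|^2/4}P_\bt\big(\nabla^2h_\ep(z_1),\dots,\nabla^2h_\ep(z_j)\big)\,dz.$$
We claim that
\begin{equation}\label{key}
\mu_{\bt,\ep}(\R^{mj})\le c^j\prod_{i=1}^j\delta_i^{-1/2}.
\end{equation}
With $\Lambda$ as in Lemma~\ref{L2}, define
$$T(z)=z+K_\bt\Lambda\big(\nabla h_\ep(z_1),\dots,\nabla h_\ep(z_j)\big).$$
Its Jacobian is $\det\big(I+{\rm diag}(c_0\delta_i^{1/2}\nabla^2h_\ep(z_i))K_\bt\big)\ge1$, so $T$ is a diffeomorphism. By \eqref{cov}, $\|\Gamma_\bt^{-1/2}K_\bt\Lambda\|\le1$. Since $U$ is bounded, $|\widehat{T(z)}-\hat z|^2\le cj$, and therefore $|\hat z|^2\ge\frac12|\widehat{T(z)}|^2-cj$. Using \eqref{coef}, we obtain
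$$\mu_{\bt,\ep}(\R^{mj})\le c^j\prod_{i=1}^j\delta_i^{-1/2}\int(\det\Gamma_\bt)^{-1/2}e^{-|\widehat{T(z)}|^2/8}\det T'(z)\,dz.$$
The last integral equals $(8\pi)^{mj/2}$, which proves \eqref{key}. By Dirichlet's formula,
\begin{equation}\label{sum}
\sum_{j\ge0}c^j\int_{S_j}\prod_{i=1}^j\delta_i^{-1/2}\,d\bt=\sum_{j\ge0}\frac{c^j\pi^{j/2}}{\Gamma(1+j/2)}<\infty\qquad\text{for every }c.
\end{equation}

Let $F:\Omega\to[0,1]$ be continuous. Apply Lemma~\ref{L4} and expand $\Theta_\ep$ by \eqref{fred}. In the term indexed by $\bt$, condition on $\zeta_\bt$ and use
$$\E[FZ_\ep\mid\zeta_\bt]\le\E[F^2\mid\zeta_\bt]^{1/2}\,c^{j+1}e^{|\hat\zeta_\bt|^2/4},$$
which follows from \eqref{Zbound}. The result is
\begin{equation}\label{dom}
\E F(\xi_\ep)\le\sum_{j\ge0}c^{j+1}\int_{S_j}\int\Big(\int F^2d\gamma_{\bt,z}\Big)^{1/2}\mu_{\bt,\ep}(dz)\,d\bt.
\end{equation}

Fix $\bt$. The measures $\nabla^2h_\ep\,dz$ converge vaguely to $\nabla^2h$, and their masses on unit balls are uniformly bounded. Since $P_\bt$ is multilinear and the weight is Gaussian, $\mu_{\bt,\ep}$ converges weakly to
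$$\mu_\bt=(\det\Gamma_\bt)^{-1/2}e^{-|\hat z|^2/4}P_\bt\big(\nabla^2h(dz_1),\dots,\nabla^2h(dz_j)\big)\ \ll\ \fm^{\otimes j}.$$
By \eqref{key} and \eqref{sum}, the measure
$$\mu=\sum_{j\ge0}c^{j+1}\int_{S_j}\int\gamma_{\bt,z}\,\mu_\bt(dz)\,d\bt$$
on $\Omega$ is finite. By hypothesis, $\mu(\cN)=0$. The integrand in \eqref{dom} is bounded and continuous in $z$. Dominated convergence and the Cauchy--Schwarz inequality now give
$$\int F\,d\nu\le\mu(\Omega)^{1/2}\Big(\int F^2d\mu\Big)^{1/2}.$$
This extends to indicators of closed sets by monotone limits. Inner regularity yields $\nu\ll\mu$, so $\nu(\cN)=0$.
\end{proof}

\begin{definition}
Let $E\subset\R^m$ be a finite set of pairwise nonparallel unit vectors. A switching function $\ph$ is \emph{$E$-regular} if, for all distinct $e,e'\in E$ and for each single $e\in E$, as appropriate,
\begin{itemize}
\item[(a)] $\psi_e(0)\ne0$ and $\psi_e(1)\ne0$;
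\item[(b)] $\ip e\ph$ and $\ip e{\dot\ph}$ have no common zero in $(0,1)$;
\item[(c)] $\ip e\ph$ and $\ip{e'}\ph$ have no common zero in $(0,1)$.
\end{itemize}
\end{definition}

In this case each $\ip e\ph$ has finitely many zeros. By Lemma~\ref{L1}(ii), the $E$-regularity of $\ph[\xi]$ is an open condition on $(\alpha,\xi)$.

\begin{lemma}\label{L6}
Fix $E$ and $\bt\in S_j$. For $\fm^{\otimes j}$-almost every $z$ and $\gamma_{\bt,z}$-almost every $\xi$, the function $\ph[\xi]$ is $E$-regular, and $h$ is differentiable at $\ph[\xi](s)$ for almost every $s$.
\end{lemma}

\begin{proof}
A functional has zero variance under $\gamma_{\bt,z}$ exactly when its kernel has the form $\sum_if_{t_i,v_i}$. Such a kernel has breaks only among the points $t_i$, and it vanishes if it has no break. So (a) holds almost surely by Lemma~\ref{L1}(ii). By Lemma~\ref{L1}(i), $\ph(s)$ has a density for each $s\in(0,1)\setminus\{t_1,\dots,t_j\}$. The assertion about $h$ then follows from Rademacher's and Fubini's theorems.

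Let $X=(X_1,X_2)$ be one of the pairs in (b) or (c), with $X_1=\ip e\ph$. By Lemma~\ref{L1}(i), the kernels of $X_1(s)$ and $X_2(s)$ have linearly independent breaks at $s$. Let $I\subset(0,1)\setminus\{t_1,\dots,t_j\}$ be a compact interval. On $I$ the conditional covariance of $X(s)$ is nonsingular and continuous, so the densities of $X(s)$ are uniformly bounded.

Fix $L,\delta>0$. If $\max|\dot X_1|\le L$ and $X$ vanishes somewhere in $I$, then for all large $p$ some point $s$ of a grid of mesh $1/p$ in $I$ satisfies $|X_1(s)|\le L/p$ and $|X_2(s)|\le\delta$. By a union bound and Fatou's lemma, this event has probability at most $c_IL\delta$. Let $\delta\to0$ and then $L\to\infty$. Thus, almost surely, $X$ has no zero in $(0,1)\setminus\{t_1,\dots,t_j\}$.

It remains to consider $X(t_i)$. If one of its components has positive conditional variance, then $X(t_i)\ne0$ almost surely. Otherwise, inspection of the breaks shows that both kernels have the form $f_{t_i,v}$, with linearly independent vectors $v$. The equation $X(t_i)=0$ then confines $z_i$ to a fixed affine subspace of codimension two, which is $\fm$-null.
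\end{proof}

Suppose that $U$ is a polytope. Let $E_U$ contain one unit vector for each direction of an edge of $U$, and call $\ph$ \emph{regular} if it is $E_U$-regular. For such $\ph$ and $t\in(0,1)$, all edges of the face exposed by $\ph(t)$ are parallel, so this face is a vertex or an edge. It is an edge only at finitely many times $\tau_1<\dots<\tau_p$. Hence \eqref{max} determines a control that takes successive vertex values $v_0,\dots,v_p$ and switches at these times. By (b),
\begin{equation}\label{switch}
d_i:=v_i-v_{i-1}\ \text{ is an edge vector},\qquad\kappa_i:=\ip{d_i}{\dot\ph(\tau_i)}>0.
\end{equation}
We attach to $\ph$ the positive definite matrix
\begin{equation}\label{Hmat}
\mathbf H=\big(\ip{d_i}{K(\tau_i,\tau_l)d_l}\big)_{i,l=1}^p+{\rm diag}(\kappa_1,\dots,\kappa_p).
\end{equation}

The first theorem describes the optimal controls.

\begin{theorem}\label{T1}
Suppose that {\rm(A1)} and {\rm(A2)} hold. For every $\alpha\in\R^n$ and $\gamma$-almost every $\omega$, the following are valid.
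\\{\rm(i)} Problem \eqref{cost}--\eqref{constr} has a unique optimal control $\bar u$. For almost every $t$, $\bar u(t)=\nabla h(\bar\ph(t))$ is an exposed point of $U$.
\\{\rm(ii)} If $U$ is a polytope, then $\bar\ph$ is regular. In particular, $\bar u$ takes values in the vertices and has finitely many switchings, all satisfying \eqref{switch}.
\\{\rm(iii)} If $m\ge2$, then $\bar\ph(t)\ne0$ for all $t\in[0,1)$. If in addition $U$ is a strictly convex body, then $\bar u$ is continuous on $[0,1)$.
\end{theorem}

\begin{proof}
Fix $E$. The properties in Lemma~\ref{L6} define a Borel subset of $C^1([0,1],\R^m)$. Let $\nu$ be a weak limit point of the laws of $\xi_\ep$. By Lemmas~\ref{L5} and \ref{L6}, $\ph[\xi]$ has these properties for $\nu$-almost every $\xi$. By Lemma~\ref{L4}, the image of $\nu$ under $\xi\mapsto\ph[\xi]$ is the law of $\bar\ph$. So $\bar\ph$ has them almost surely.

If $h$ is differentiable at $z$, then $\nabla h(z)$ is the only maximizer of $\ip z\cdot$ on $U$. Together with \eqref{max}, this gives (i). For (ii), take $E=E_U$. For (iii), let $E$ consist of two nonparallel vectors, and recall that the support function of a strictly convex body is $C^1$ away from the origin.
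\end{proof}

We can now establish differential stability of second order.

\begin{theorem}\label{T2}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that $U$ is a polytope. The set $W_0$ of parameters $w=(\alpha,\omega)$ for which $\bar\ph$ is regular is open and dense in $W$. For every $\alpha$, its section has full Wiener measure. On $W_0$ the sequence of vertices is locally constant, the switching times are $C^1$ functions of $w$, and $V$ is of class $C^2$. For $w\in W_0$ and $w'=(\alpha',\omega')\in W$,
\begin{align}
V'(w)w'&=-\ip{\bar y(0)}{\alpha'}-\int_0^1\ip{C^T\bar y}{d\omega'},\label{V1}\\
V''(w)(w',w')&=\min_{s\in\R^p}\Big\{2J(x'_s)+\sum_{i=1}^p\kappa_is_i^2\Big\},\label{V2}
\end{align}
where $x'_s$ is the solution of
$$x'_s(t)=\alpha'+\int_0^tAx'_s(r)\,dr+C\omega'(t)-\sum_{\tau_i\le t}s_iBd_i.$$
\end{theorem}

\begin{proof}
The sections have full measure by Theorem~\ref{T1}. Density follows because $\gamma$ has full support.

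Let $\bar w\in W_0$ have switching times $\bar\tau$ and vertices $v_0,\dots,v_p$. For $\tau$ near $\bar\tau$, let $u_\tau$ be the control with the same vertices and with switching times $\tau$. Denote its cost at the parameter $w$ by $\mathcal J(\tau,w)$ and its switching function by $\ph(\cdot;\tau,w)$. By \eqref{adj} and \eqref{rep}, $\ph$ is $C^1$ in $(t,\tau,w)$, and $\partial\ph(t)/\partial\tau_l=K(t,\tau_l)d_l$. Moreover,
$$\frac{\partial\mathcal J}{\partial\tau_i}(\tau,w)=\ip{d_i}{\ph(\tau_i;\tau,w)}.$$
The derivative $\mathcal J_w$ is a bounded linear function of $(x(1),x)\in\R^n\times L^1$, and this pair is $C^1$ in $(\tau,w)$. Hence $\mathcal J$ is $C^2$, with $\mathcal J_\tau(\bar\tau,\bar w)=0$ and $\mathcal J_{\tau\tau}(\bar\tau,\bar w)=\mathbf H$. The implicit function theorem gives a $C^1$ solution $\tau(w)$ of $\mathcal J_\tau=0$ near $\bar w$.

As $w\to\bar w$, the function $\ph(\cdot;\tau(w),w)$ tends to $\bar\ph$ in $C^1$, and the associated functions $\psi_e$ converge uniformly. So for $w$ near $\bar w$ it is regular, the zeros of the functions $\ip e\ph$, $e\in E_U$, move only slightly, and the vector of their signs runs through the same sequence as for $\bar\ph$. These signs determine the maximizing vertex. Its $i$th change occurs at the only zero of $\ip{d_i}\ph$ near $\bar\tau_i$, which is $\tau_i(w)$. Thus $u_{\tau(w)}$ satisfies \eqref{max}. Consequently $w\in W_0$ and $V(w)=\mathcal J(\tau(w),w)$.

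It follows that $V'(w)=\mathcal J_w(\tau(w),w)$ is of class $C^1$. Integration by parts with \eqref{adj} gives \eqref{V1}. The second derivative of $\mathcal J$ in the direction $(s,w')$ is the expression in braces in \eqref{V2}. Its minimum over $s$ is the quadratic form of $\mathcal J_{ww}-\mathcal J_{w\tau}\mathbf H^{-1}\mathcal J_{\tau w}=V''(w)$.
\end{proof}

Formula \eqref{V1} agrees with the subgradient formula of \cite{AYY}. The last theorem identifies the law of the optimal solution. The matrix $\mathbf H$ appears in it once more.

\begin{theorem}\label{T3}
Suppose that {\rm(A1)} and {\rm(A2)} hold. Fix $\alpha$, and let $\nu$ be the law under $\gamma$ of the optimally controlled noise $\bar\xi=\omega+\int_0^\cdot\cD\bar u$.
\\{\rm(i)} If $U$ is a polytope, then $\nu$ is equivalent to $\gamma$, and
\begin{equation}\label{density}
\frac{d\nu}{d\gamma}(\xi)=\frac{\det\mathbf H}{\kappa_1\cdots\kappa_p}\,\exp\Big(\int_0^1\ip{\cD u}{d\xi}-\frac12\int_0^1|\cD u|^2dt\Big).
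\end{equation}
Here $u=\nabla h(\ph[\xi])$, and $p$, $\kappa_i$, $\mathbf H$ are attached to the switching function $\ph[\xi]$ of the uncontrolled system, which is regular $\gamma$-almost surely. The fraction equals $1$ when $p=0$.
\\{\rm(ii)} If {\rm(A3)} holds, then $\nu$ is equivalent to $\gamma$ for every compact convex $U$. Moreover, almost surely $\bar u$ has bounded variation on $[0,T]$ for every $T<1$.
\end{theorem}

In particular, in both cases the optimal and the uncontrolled trajectories have equivalent laws whenever $\ker C^T\subset\ker B^T$.

\begin{proof}
By Theorem~\ref{T1}(i) and Lemma~\ref{L4}, $\xi_\ep\to\bar\xi$ almost surely. So $\Theta_\ep Z_\ep\gamma\to\nu$ weakly. By Lemma~\ref{L6} with $j=0$, we have $\nabla h_\ep(\ph[\xi])\to u:=\nabla h(\ph[\xi])$ almost everywhere for $dt\otimes\gamma$. In view of the decomposition in Lemma~\ref{L3}, $Z_\ep$ converges in probability to $Z:=Z(\cD u)>0$. The convergence also holds in $L^1(\gamma)$, since $(Z_\ep)$ is bounded in $L^2(\gamma)$. As $\Theta_\ep\ge1$, we get $\nu\ge Z\gamma$. Hence $\gamma\ll\nu$ for every $U$.

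\smallskip
(i) The open set $O=\{\xi\mid\ph[\xi]\text{ is regular}\}$ has full measure for both $\gamma$ and $\nu$. On $O$ the adapted process $\cD u$ has bounded variation. By integration by parts, its stochastic integral equals the Riemann--Stieltjes integral in \eqref{density}. It suffices to show that, on $O$, the functions $\Theta_\ep$ are locally bounded uniformly in $\ep$ and converge pointwise to $\Theta:=\det\mathbf H/(\kappa_1\cdots\kappa_p)$. Indeed, then $\int F\,d\nu=\E[F\Theta Z]$ for every bounded continuous $F$ supported in a small ball of $O$, and countably many such balls cover $O$.

Write $K(t,s)=\mathcal L(t)^*\mathcal L(s)$, where
$$\mathcal L(t)v=\big(G^{1/2}e^{A(1-t)}Bv,\ \mathbf 1_{(t,1)}Q^{1/2}e^{A(\cdot-t)}Bv\big)\in\R^n\times L^2$$
depends continuously on $t$. Then
\begin{equation}\label{factor}
\Theta_\ep=\det\Big(I+\int_0^1\mathcal L(t)\nabla^2h_\ep(\ph(t))\mathcal L(t)^*dt\Big).
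\end{equation}
The gradient of $h$ jumps by $v'-v$ across the normal cone of an edge $[v,v']$. This cone lies in $e^\perp$, where $e\in E_U$ is the direction of the edge. Therefore
$$\nabla^2h_\ep(z)=\sum_{[v,v']}|v'-v|\,\chi_\ep^{v,v'}(z)\,\rho_\ep(\ip ez)\,ee^T.$$
Here $\rho_\ep$ is the centered Gaussian density on $\R$ with variance $\ep^2$. The factor $\chi^{v,v'}_\ep(z)\in[0,1]$ is the mass of the cone for the Gaussian law on $e^\perp$ with covariance $\ep^2I$, centered at the projection of $z$.

Fix a path in $O$. Choose $T<1$ such that all $|\psi_e|$ are bounded below on $[T,1]$ by a positive constant, uniformly for nearby paths. On this interval $\ip e{K(t,t)e}\le c|\ip e{\ph(t)}|$ by Lemma~\ref{L1}(ii). Since $|s|\rho_\ep(s)\le1$ and $|s|\rho_\ep(s)\to0$, the part of the integral in \eqref{factor} over $[T,1]$ is uniformly bounded in trace norm and tends to zero.

On $[0,T]$ the zeros of $\ip e\ph$ are simple. So $\int_0^T\rho_\ep(\ip e\ph)\,dt$ is bounded, uniformly for nearby paths. By (c), at such a zero $\tau$ the vector $\ph(\tau)$ is not on the relative boundary of the normal cone of any edge parallel to $e$. Hence, uniformly near $\tau$, $\chi_\ep^{v,v'}(\ph)$ tends to $1$ if $\ph(\tau)$ exposes $[v,v']$, and to $0$ otherwise. Consequently the integral in \eqref{factor} converges in trace norm to
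$$\sum_{i=1}^p\kappa_i^{-1}\mathcal L(\tau_i)d_id_i^T\mathcal L(\tau_i)^*.$$
The determinant of the identity plus this operator is $\Theta$. This proves (i).

\smallskip
(ii) Let $\cN$ be a Borel set with $\gamma(\cN)=0$. We verify the hypothesis of Lemma~\ref{L5} for $j\ge1$. Apply the coarea property of $\fm$ from Section 2 to one variable at a time. It then suffices to show that, for any $C^1$ hypersurfaces $M_1,\dots,M_j\subset\R^m$, we have $\gamma_{\bt,z}(\cN)=0$ for almost all $(\bt,z)\in S_j\times M_1\times\dots\times M_j$.

By (A3) and Lemma~\ref{L1}(i), each $\dot\ph(t_i)$ has a density under $\gamma_{\bt,z}$. So it is almost surely transversal to $M_i$ at $z_i$. Fix $\bt^0\in S_j$ and put $a=\zeta_{\bt^0}(\xi)$. Under $\gamma$ we can write $\xi=\xi'+\iota a$, where $\iota:\R^{mj}\to\Omega$ is linear and $\xi'$ is independent of $a$. Then
$$\zeta_\bt(\xi)=\zeta_\bt(\xi')+L(\bt)a,$$
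where the matrix $L$ is $C^1$ and $L(\bt^0)=I$. For $\bt$ near $\bt^0$ put $a(\bt,z,\xi')=L(\bt)^{-1}(z-\zeta_\bt(\xi'))$. The measure $\gamma_{\bt,z}$ is the image, under $\xi'\mapsto\xi'+\iota a(\bt,z,\xi')$, of a measure equivalent to the law of $\xi'$.

For almost every $\xi'$, the set $\{a\mid\xi'+\iota a\in\cN\}$ is Lebesgue-null. Fix such a $\xi'$. The map $(\bt,z)\mapsto a(\bt,z,\xi')$, with $z_i\in M_i$, is a $C^1$ map between manifolds of dimension $mj$. Its differential is given by
$$L(\bt)\,da=\big(dz_i-\dot\ph(t_i)\,dt_i\big)_{i=1}^j,\qquad\ph=\ph[\xi'+\iota a].$$
It is a local diffeomorphism wherever all $\dot\ph(t_i)$ are transversal. So the transversal points $(\bt,z)$ with $\xi'+\iota a\in\cN$ form a null set. Fubini's theorem gives the required assertion near $\bt^0$, and hence on $S_j$. By Lemma~\ref{L5}, $\nu\ll\gamma$.

Finally, let $T<1$. Under $\gamma$, the covariance of $\ph(t)$ is uniformly nonsingular on $[0,T]$ by Lemma~\ref{L1}. Gaussian regression gives $\E[\,|\dot\ph(t)|\mid\ph(t)]\le c(1+|\ph(t)|)$ there. Thus
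$$\E\int_0^T\Big|\frac d{dt}\nabla h_\ep(\ph(t))\Big|\,dt\le c\int{\rm tr}\,\nabla^2h_\ep(z)\,(1+|z|)\,e^{-|z|^2/c}dz,$$
and the right-hand side is bounded uniformly in $\ep$. By Fatou's lemma and the lower semicontinuity of the variation, $\nabla h(\ph[\xi])\in BV(0,T)$ for $\gamma$-almost every $\xi$. The same holds for $\nu$-almost every $\xi$, and $\bar u=\nabla h(\ph[\bar\xi])$.
\end{proof}

\section{Illustrative examples}

\begin{ex}\label{E1}
\emph{(Fuller's problem.)} Take the vehicle model used in \cite{AYY}, with a white noise of intensity $\sigma>0$ in the force and a running cost on the position:
$$\frac12\int_0^1x_1^2\,dt\to\inf,\qquad\dot x_1=x_2,\quad dx_2=u\,dt+\sigma\,d\omega,\quad|u|\le1.$$
For $\omega=0$ and small $\alpha\ne0$, the optimal control switches infinitely often \cite{Fuller,ZB}. Assumptions (A1)--(A3) hold with $D=1/\sigma$, $D_1=0$ and $q=2$. So, for every $\sigma>0$ and every $\alpha$, the number of switchings is almost surely finite and $V$ is $C^2$ near $(\alpha,\omega)$. Here
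$$\ph[\xi](t)=-\int_t^1(r-t)\,x_1[\xi](r)\,dr,\qquad K(t,s)=\int_{\max\{t,s\}}^1(r-t)(r-s)\,dr.$$
If $\tau_1,\dots,\tau_p$ are the zeros of $\ph=\ph[\xi]$ in $(0,1)$, then \eqref{density} becomes
$$\frac{d\nu}{d\gamma}=\det\Big[I+\Big(\frac{2K(\tau_i,\tau_l)}{|\dot\ph(\tau_i)|}\Big)_{i,l=1}^p\Big]\exp\Big(\frac1\sigma\int_0^1{\rm sign}\,\ph\;d\xi-\frac1{2\sigma^2}\Big).$$
If the noise enters the first equation instead of the second, the inclusion $\ker C^T\subset\ker B^T$ fails. But (A1) still holds, with $D=0$ and $D_1=1/\sigma$, so all three theorems apply.
\end{ex}

\begin{ex}\label{E2}
\emph{(Two inputs.)} In Example~\ref{E1}, let $x_1,x_2,u,\omega$ take values in $\R^2$, with the cost $\frac12\int_0^1|x_1|^2dt$ and the constraint $u(t)\in U$. Assumptions (A1)--(A3) hold again. If $U$ is an equilateral triangle centered at the origin, the noiseless problem has chaotic chattering \cite{ZLH}. With noise, there are almost surely finitely many switchings. If $U$ is the unit disc, the noiseless problem has optimal controls that rotate infinitely often before an interior time \cite{ZB}. With noise, $\bar u=\bar\ph/|\bar\ph|$ is almost surely of class $C^1$ on $[0,1)$.
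\end{ex}

\begin{ex}\label{E3}
\emph{(Sharpness of {\rm(A1)}.)} Let $m=1$, $U=[-1,1]$, $Q=gg^T$ and $G=0$, and let (A2) hold with order $q$. Let $r$ be the least positive integer with $g^TA^{r-1}C\ne0$, and put $r=\infty$ if there is none.

If $r\le q$, the quotient of $g^T(sI-A)^{-1}B$ by a suitable entry of $g^T(sI-A)^{-1}C$ is a proper rational function. Its inverse Laplace transform provides $D$ and $D_1$. So (A1) holds.

If $r>q$, the quotient of $g^T(sI-A)^{-1}C$ by $g^T(sI-A)^{-1}B$ is strictly proper. Let $D_2$ be its inverse Laplace transform, which is smooth. For $\alpha=0$, the control $u(t)=-\int_0^tD_2(t-s)\,d\omega(s)$ gives $g^Tx\equiv0$. No other control does so, as one sees by differentiating the difference of two outputs $q$ times. We have $\max|u|<1$ whenever $\|\omega\|_\infty$ is small, and this event has positive probability. On it, the optimal control is singular on all of $[0,1]$.

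Thus, in this class, the optimal control is almost surely bang-bang for every $\alpha$ if and only if $r\le q$, that is, if and only if (A1) holds. A Brownian or Ornstein--Uhlenbeck force in Example~\ref{E1} corresponds to $r=q+1$ and does not remove the singular arcs.
\end{ex}

\begin{ex}\label{E4}
\emph{(Assumption {\rm(A2)} cannot be omitted.)} Consider the vehicle with the purely terminal cost of \cite{AYY}: $Q=0$, $G=2I$, $C=I$, and let $U=[-1,1]$. Then (A1) holds but (A2) does not. By controllability, for all small $(\alpha,\omega)$ there are infinitely many admissible controls with $x(1)=0$. All of them are optimal, and $\bar\ph\equiv0$.
\end{ex}

\end{document}
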